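\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{A short proof of the stationarity estimate for bound constrained
nonmonotone pattern search, with the optimal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Frau and Pilotta on bound constrained pattern search
estimates a stationarity measure by a multiple of the step length. A short
proof of such an estimate is given, which sorts the coordinates of one
feasible displacement by size and uses no cones or projections. The theorem
as originally stated is shown to be false, because its constant is too
small in general. The new proof yields the optimal constant, so it gives the
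original inequality for exactly those dimensions, Lipschitz constants and
gradient bounds for which that inequality is true. Convergence of the
stationarity measure to zero along the whole sequence is also obtained.
\end{abstract}
\hrulefill

\section{Introduction}

We are concerned with the derivative-free solution of
\begin{equation}\label{problem}
\begin{array}{lc}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in\Omega,
\end{array}
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable and
$\Omega=\{x\in\mathbb{R}^n \mid l\le x\le u\}$ is a box whose bounds $l<u$
may be infinite. Throughout, $L$ and $\gamma$ are constants such that
\begin{equation}\label{hyp}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|
\quad\mbox{and}\quad \|\nabla f(x)\|\le\gamma
\qquad\mbox{for all } x,y\in\Omega .
\end{equation}

Pattern search for (\ref{problem}) was analyzed by Lewis and Torczon
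\cite{LT99}. In \cite{FP18} Frau and Pilotta combined it with the
nonmonotone line search of \cite{DMR08}, which builds on \cite{GLL86}, and
called the resulting method \texttt{nmps}. Their main result
\cite[Theorem 3]{FP18} asserts that, if (\ref{hyp}) holds and $\{f(x_k)\}$
is bounded below, then
\begin{equation}\label{original}
\chi(x_k)\le\sqrt n\,(L+\gamma)\Delta_k\qquad\mbox{for all } k\in U.
\end{equation}
Here $\chi$ is a stationarity measure, $\Delta_k$ is the step length, and
$U$ is a certain infinite set of iterations.

The estimate and its usual proof come from Kolda, Lewis and Torczon
\cite[Section 8]{KLT03}, which is the earlier work closest to ours. One
decomposes $-\nabla f$ along the cone generated by the normals of the nearby
constraints and along its polar, bounds $\chi$ by the two projections
\cite[Proposition 8.2]{KLT03}, and finds a generator of the polar cone that
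makes a good angle with its projection \cite[Proposition 8.1]{KLT03}. Both
propositions are quoted in \cite{FP18}, and again in the recent analysis of
Brilli, Cristofari, Liuzzi and Lucidi \cite{BCLL26}.

In \cite{RR26} Roberts and Royer work, as we will, with feasible
displacements. They require every short feasible displacement to be a
nonnegative combination of the polling steps. The feasible trial steps of
\texttt{nmps} lack this property, since a step that would cross a bound is
discarded. For unconstrained problems, a brief proof of the corresponding
estimate is given in \cite{KR14}, and the complexity of nonmonotone direct
search is studied in \cite{DTV26}.

In this article, we replace the cone argument by one observation: if a
feasible displacement has a coordinate at least as long as the trial step,
then the trial point in that coordinate direction is feasible. In a few
lines, and with no reference to $U$ or to a lower bound on $f$, this gives
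\[
\chi(x_k)\le 2C\Delta_k\le\sqrt n\,(L+2+2\gamma)\Delta_k ,
\]
with $C$ defined in (\ref{constant}) below. The constant differs from the one
in (\ref{original}), and it must, because \emph{the statement
(\ref{original}) is false in general}. We give a counterexample and prove
that $2C$ is the smallest valid constant depending on $n$, $L$ and $\gamma$.

Sections 2 and 3 recall the stationarity measure and the algorithm. The
proof is in Section 4, followed by its consequence for global convergence.
Section 5 contains the counterexample and the optimality of the constant, and
Section 6 closes with a summary.

\subsection*{Notation}
We write $v^{(i)}$ for the $i$-th component of a vector $v$ and $\|v\|$ for
its Euclidean norm. The symbols $e^{(1)},\ldots,e^{(n)}$ are reserved for the
canonical basis, and $D_\oplus=\{\pm e^{(i)}\mid i=1,\ldots,n\}$.

\section{Definitions and preliminary results}

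Two definitions are needed: the quantity to be estimated and the constant in
the estimate.

\begin{definition}
The stationarity measure at $x\in\Omega$ is
\[
\chi(x)=\max_{\substack{x+\omega\in\Omega,\\ \|\omega\|\le1}}
-\nabla f(x)^T\omega .
\]
\end{definition}

Clearly $0\le\chi(x)\le\gamma$. The function $\chi$ is continuous and
vanishes exactly at the KKT points of (\ref{problem}); see \cite{CGT00}. We
use this last fact only for the assertion on limit points in
Corollary~\ref{convergence}.

\begin{definition}
We set $a=1+L/2$ and
\begin{equation}\label{constant}
C=\max_{b\in\{0,1,\ldots,n\}}\left(\gamma\sqrt b+a\sqrt{n-b}\right).
\end{equation}
\end{definition}

Note that $\gamma\le C\le\sqrt n\,(\gamma+a)$. Finally, integrating
$\nabla f$ along a segment and using (\ref{hyp}) gives the familiar
inequality
\begin{equation}\label{taylor}
f(x+s)-f(x)\le\nabla f(x)^Ts+\frac L2\|s\|^2
\qquad\mbox{whenever } x,\,x+s\in\Omega .
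\end{equation}

\section{The nonmonotone pattern search algorithm \texttt{nmps}}

We now recall the method of \cite{FP18}, with separate symbols for a trial
step $\delta$ and the accepted step $\Delta_k$. Its data are $x_0\in\Omega$,
an initial step $\delta_0>0$, an integer $M\ge1$ and a summable sequence of
numbers $\eta_k>0$. The experiments in \cite{FP18} use $\delta_0=1$.

\begin{algorithm}[\texttt{nmps}]\normalfont
For $k=0,1,2,\ldots$ perform the following steps.

\medskip\noindent{\bf Step 1:}
Let $f_{\max}(x_k)=\max\{f(x_{k-j})\mid 0\le j\le\min\{k,M-1\}\}$.
Take $\delta=\delta_0$ if $k=0$, and $\delta=1$ otherwise.

\medskip\noindent{\bf Step 2:} {\it Backtracking}
\begin{itemize}
\item[2.1] If some $d\in D_\oplus$ satisfies $x_k+\delta d\in\Omega$ and
\begin{equation}\label{test}
f(x_k+\delta d)\le f_{\max}(x_k)+\eta_k-\delta^2,
\end{equation}
then $\delta$ is \emph{accepted}: put $\Delta_k=\delta$ and
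$x_{k+1}=x_k+\Delta_kd$ for any such $d$.
\item[2.2] Otherwise $\delta$ is \emph{rejected}: halve it and return to 2.1.
\end{itemize}
\end{algorithm}

Since $l<u$, $\eta_k>0$ and $f$ is continuous, every sufficiently small
$\delta$ is accepted, so Step 2 ends. We omit the stopping test of
\cite{FP18}, which only truncates the sequence.

For $j\ge1$, let $\ell(j)$ be an index with $(j-1)M<\ell(j)\le jM$ and
$f(x_{\ell(j)})=f_{\max}(x_{jM})$. The set that appears in (\ref{original})
is $U=\{\ell(j)-1\mid j\ge1\}$. When $M=1$ it contains every $k\ge0$.

\section{Theoretical results and convergence analysis}

The following proposition carries the whole argument.

\begin{proposition}\label{rejected}
If the step $\delta$ is rejected at $x_k$, then $\chi(x_k)\le C\delta$.
\end{proposition}

\begin{proof}
Let $g=\nabla f(x_k)$, let $\omega$ attain the maximum that defines
$\chi(x_k)$, and let $B=\{i\mid |\omega^{(i)}|<\delta\}$.

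For $i\notin B$ put $d=\operatorname{sign}(\omega^{(i)})\,e^{(i)}$. Each
coordinate of $x_k+\delta d$ lies between those of $x_k$ and $x_k+\omega$, so
this point belongs to $\Omega$ and must violate (\ref{test}). Since
$f_{\max}(x_k)+\eta_k\ge f(x_k)$, we get from (\ref{taylor})
\[
-\delta^2<f(x_k+\delta d)-f(x_k)\le\delta\,g^Td+\frac L2\delta^2 .
\]
Thus $-g^Td<a\delta$, that is,
$-g^{(i)}\omega^{(i)}<a\delta|\omega^{(i)}|$. Summing over the coordinates
and applying the Cauchy--Schwarz inequality,
\[
\chi(x_k)=-g^T\omega
\le\delta\sum_{i\in B}|g^{(i)}|+a\delta\sum_{i\notin B}|\omega^{(i)}|
\le\delta\left(\gamma\sqrt{|B|}+a\sqrt{n-|B|}\right)\le C\delta .
\qedhere
\]
\end{proof}

The two sums take the place of the two projections in \cite{KLT03}, while the
bound on $-g^Td$ is the usual one for a failed trial point \cite{KLT03,KR14}.
For the main result we look at the last failed trial, as is customary for
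line searches (see, for instance, \cite{BCLL26}).

\begin{theorem}\label{main}
Assume (\ref{hyp}). The iterates of \texttt{nmps} satisfy
\[
\chi(x_k)\le 2C\Delta_k\le\sqrt n\,(L+2+2\gamma)\Delta_k
\]
for every $k\ge1$, and also for $k=0$ if $\delta_0\ge1$ or $\delta_0$ is
rejected.
\end{theorem}

\begin{proof}
If the first trial step of iteration $k$ is accepted, then $\Delta_k\ge1$ and
$\chi(x_k)\le\gamma\le C\Delta_k$. Otherwise $2\Delta_k$ was rejected, and
Proposition~\ref{rejected} applies.
\end{proof}

Some condition at $k=0$ is unavoidable, whatever the constant: every
sufficiently small $\delta_0$ is accepted, whereas $\chi(x_0)$ does not
depend on $\delta_0$.

In \cite{FP18} the purpose of the estimate is to obtain $\chi(x_k)\to0$ along
$U$. The backward induction of Grippo, Lampariello and Lucidi \cite{GLL86}
gives this for the whole sequence.

\begin{corollary}\label{convergence}
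Assume (\ref{hyp}) and that $\{f(x_k)\}$ is bounded below. Then
$\Delta_k\to0$ and $\chi(x_k)\to0$. In particular, every limit point of
$\{x_k\}$ is a KKT point of (\ref{problem}).
\end{corollary}

\begin{proof}
Write $F_k=f_{\max}(x_k)$. By (\ref{test}),
$F_{k+1}\le\max\{F_k,f(x_{k+1})\}\le F_k+\eta_k$. Hence
$F_k+\sum_{j\ge k}\eta_j$ is nonincreasing and bounded below, and $F_k$ has a
finite limit $F$. From (\ref{test}) and (\ref{hyp}),
\[
\Delta_k^2\le F_k+\eta_k-f(x_{k+1}),\qquad
|f(x_{k+1})-f(x_k)|\le\gamma\Delta_k .
\]
So, if $f(x_{k+1})\to F$ along a sequence of indices tending to infinity,
then $\Delta_k\to0$ and $f(x_k)\to F$ along the same sequence. Starting from
$f(x_{\ell(j)})=F_{jM}\to F$, induction on $r$ shows that
$\Delta_{\ell(j)-r}\to0$ and $f(x_{\ell(j)-r})\to F$ as $j\to\infty$, for each
fixed $r\ge1$. Every $k$ with $(j-2)M<k\le(j-1)M$ equals $\ell(j)-r$ for some
$1\le r<2M$. Therefore $\Delta_k\to0$, and Theorem~\ref{main} gives
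$\chi(x_k)\to0$.
\end{proof}

\section{Sharpness results}

Nothing in this section is needed for the proofs above. Its purpose is to
show that the constant in (\ref{original}) had to be changed, and that the
short proof loses nothing.

\subsection{A counterexample to the original constant}

The proof of (\ref{original}) in \cite{FP18} supposes that (\ref{test}) fails
for $\delta=\Delta_k$ when $k\in U$, which the definition of $U$ does not
ensure. It later bounds $\sqrt nL\Delta_k+\sqrt n\Delta_k$ by
$\sqrt nL\Delta_k$. The following example shows that the statement itself is
affected.

Let $M$ and $\{\eta_k\}$ be arbitrary, let $\delta_0=1$, and let $N$ be a
positive integer. Take
\[
n=1,\qquad \Omega=[0,\infty),\qquad f(x)=\gamma x,\qquad
\gamma=\frac1{8M},\qquad x_0=N+1 .
\]
Then $f\ge0$ on $\Omega$, and (\ref{hyp}) holds with any $L\in[0,\gamma)$.
Consider any $k\le N$ with $\eta_k<1/8$. All steps have length at most $1$,
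so $x_k\ge1$ and $\chi(x_k)=\gamma$. For the same reason, (\ref{test}) gives
\[
\Delta_k^2\le f_{\max}(x_k)-f(x_{k+1})+\eta_k\le\gamma M+\eta_k<\frac14 .
\]
As $\Delta_k$ is a power of $1/2$, it follows that $\Delta_k\le1/4$ and
\[
\chi(x_k)=\gamma>(L+\gamma)\,2\Delta_k .
\]
Since $\eta_k\to0$ and $U$ meets every block $\{(j-1)M,\ldots,jM-1\}$, taking
$N$ large makes (\ref{original}) fail at as many indices of $U$ as we wish.
It fails there even if $\Delta_k$ is replaced by the last rejected step
$2\Delta_k$.

\subsection{Optimality of the new constant}

\begin{proposition}\label{sharp}
Let $n\ge1$, $L\ge0$, $\gamma>0$ and $0<\theta<1$. There are a problem
(\ref{problem}) on a compact box, satisfying (\ref{hyp}), and a run of
\texttt{nmps} with $M=1$ and $\delta_0=1$, in which a step $\delta$ is
rejected at $x_0$ and
\[
\chi(x_0)\ge\theta^2C\delta\ge2\theta^2C\Delta_0 .
\]
\end{proposition}

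\begin{proof}
Let $b$ attain the maximum in (\ref{constant}). Choose $\delta=2^{-p}$, with
$p$ a positive integer so large that
\[
\theta^2\gamma^2+4na^2\delta^2\le\gamma^2
\qquad\mbox{and}\qquad \theta^2(1+n\delta^2)\le1 .
\]
Define a convex function $h$ by $h(0)=0$ and
$h'(t)=L\min\{t,\delta\}-\theta a\delta$, and set
\[
\Omega=[0,\theta\delta]^b\times[0,1]^{n-b},\qquad
f(x)=-\sum_{i\le b}\frac{\theta\gamma}{\sqrt b}\,x^{(i)}
+\sum_{i>b}h(x^{(i)}),\qquad x_0=0,
\]
where empty sums are zero. The derivative $h'$ is $L$-Lipschitz and
$|h'|\le2a\delta$ on $[0,1]$, so (\ref{hyp}) follows from the first condition
on $\delta$.

Take $0<\eta_0<(1-\theta)a\delta^2$. For a trial step $t\in[\delta,1]$, the
only feasible trial points at $x_0$ are $te^{(i)}$ with $i>b$. By convexity,
$h(t)\ge t\,h(\delta)/\delta=t\delta(L/2-\theta a)$, and therefore
\[
f(te^{(i)})+t^2\ge t\delta\left(\frac L2-\theta a+1\right)
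\ge(1-\theta)a\delta^2>f(x_0)+\eta_0 .
\]
Hence the steps $1,1/2,\ldots,\delta$ are all rejected, and
$\Delta_0\le\delta/2$.

Finally, let $\omega^{(i)}=\theta\delta$ for $i\le b$ and
$\omega^{(i)}=\theta/\sqrt{n-b}$ for $i>b$. Then $x_0+\omega\in\Omega$, and
$\|\omega\|\le1$ by the second condition on $\delta$. Consequently
\[
\chi(x_0)\ge-\nabla f(0)^T\omega
=\theta^2\delta\left(\gamma\sqrt b+a\sqrt{n-b}\right)=\theta^2C\delta .
\qedhere
\]
\end{proof}

In this construction $0\in U$ and $f$ is bounded below on $\Omega$, so all the
hypotheses of \cite[Theorem 3]{FP18} are met. Letting $\theta\to1$, we can
decide for each $n\ge1$, $L\ge0$ and $\gamma>0$ whether (\ref{original}) is
valid for all problems and all runs with $\delta_0=1$. There are two ways to
read it, because \cite{FP18} uses one symbol for trial and accepted steps.
\begin{enumerate}
\item If $\Delta_k$ is the accepted step, (\ref{original}) is valid if and
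only if $2C\le\sqrt n(L+\gamma)$, and then it follows from
Theorem~\ref{main}. For $n=1$ this condition is $2\le\gamma\le L$.
\item If $\Delta_k$ is a rejected step, (\ref{original}) is valid if and only
if $C\le\sqrt n(L+\gamma)$, and then it follows from
Proposition~\ref{rejected}. This condition holds whenever $L\ge2$.
\end{enumerate}

\section{Conclusions}

The relation between step length and stationarity for \texttt{nmps} follows
from comparing the coordinates of a single displacement with a rejected step.
The only tools are (\ref{taylor}) and the Cauchy--Schwarz inequality. The
argument replaces the constant of \cite[Theorem 3]{FP18} by the optimal one,
and it needs neither the restriction to $U$ nor a lower bound on the function
values. When such a lower bound is available, the stationarity measure tends
to zero along the entire sequence of iterates.

\begin{thebibliography}{99}

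\bibitem{BCLL26} A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi.
Complexity results and active-set identification of a derivative-free method
for bound-constrained problems. \emph{J. Optim. Theory Appl.}, 209:3, 2026.
arXiv:2402.10801.

\bibitem{CGT00} A. R. Conn, N. I. M. Gould, and Ph. L. Toint.
\emph{Trust-Region Methods}. SIAM, Philadelphia, 2000.

\bibitem{DTV26} A. Ding, T. H. Tran, and L. N. Vicente. Non-monotone
direct-search methods for deterministic and stochastic derivative-free
optimization. arXiv:2609.11567, 2026.

\bibitem{DMR08} M. A. Diniz-Ehrhardt, J. M. Mart\'{\i}nez, and M. Raydan.
A derivative-free nonmonotone line-search technique for unconstrained
optimization. \emph{J. Comput. Appl. Math.}, 219:383--397, 2008.

\bibitem{FP18} J. A. Frau and E. A. Pilotta. A pattern search bound
constrained optimization method with a nonmonotone line search strategy.
arXiv:1806.08418, 2018.

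\bibitem{GLL86} L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line
search technique for Newton's method. \emph{SIAM J. Numer. Anal.},
23:707--716, 1986.

\bibitem{KLT03} T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by
direct search: new perspectives on some classical and modern methods.
\emph{SIAM Rev.}, 45:385--482, 2003.

\bibitem{KR14} J. Kone\v{c}n\'y and P. Richt\'arik. Simple complexity
analysis of simplified direct search. arXiv:1410.0390, 2014.

\bibitem{LT99} R. M. Lewis and V. Torczon. Pattern search algorithms for
bound constrained minimization. \emph{SIAM J. Optim.}, 9:1082--1099, 1999.

\bibitem{RR26} L. Roberts and C. W. Royer. Polling set construction and
worst-case complexity for direct search under polyhedral convex constraints.
Preprint, Optimization Online, May 2026.

\end{thebibliography}
\end{document}
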